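# Monotonicity Testing with Correlated Features: From Time-Averaged Walks to Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of testing whether a black-box classifier on $\mathbb R^d$ is monotone when its features follow a well-conditioned log-concave distribution. For every strongly log-concave and log-smooth distribution with condition number $\kappa$, we give a nonadaptive tester with one-sided error that uses $\widetilde O(\kappa\sqrt d/\varepsilon^2)$ queries and unlabeled samples. The distribution need not be known. We also prove that such testers need $\widetilde\Omega(\kappa\sqrt d)$ queries for all $1\le\kappa\le\sqrt d$, even for a known Gaussian. Thus the square-root complexity known for independent features survives dependence, at a cost linear in the condition number. The analysis averages the classifier over the running time of an upward random walk and applies a new directed Poincaré inequality for long coordinate steps.

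## 1 Introduction

Monotonicity is a common requirement on a classifier: raising a feature should never turn a positive decision into a negative one. Property testing asks whether such a requirement can be checked at a much lower cost than learning the classifier (Goldreich et al., 1998, 2000). For independent features the answer is well understood. About $\sqrt d$ queries suffice on the hypercube (Khot et al., 2018), and $d^{1/2+o(1)}$ suffice under any product measure on $\mathbb R^d$ (Black et al., 2023).

Features are rarely independent, however, and under arbitrary distributions the problem needs exponentially many queries (Halevy and Kushilevitz, 2007). A standard intermediate model in learning and sampling is the class of log-concave distributions with bounded condition number. Such a distribution can be nearly singular to every product measure, as $d/2$ independent pairs of correlated Gaussians already show. This raises the question: *does testing with about $\sqrt d$ queries survive dependence between the features, and what does the dependence cost?*

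We answer both parts, up to logarithmic factors, for nonadaptive testers with one-sided error. The known analyses sort a function one coordinate at a time or decompose its domain into uniform subcubes, and both operations rely on independence. Our analysis uses neither.

Our **main contributions** are the following.

- We give a tester with $\widetilde O(\kappa\sqrt d/\varepsilon^2)$ queries and samples for all log-concave distributions of condition number $\kappa$ (Theorem 1).
- We prove a matching $\widetilde\Omega(\kappa\sqrt d)$ lower bound for constant $\varepsilon$ and all $\kappa\le\sqrt d$ (Theorem 2). Up to logarithms, a sublinear number of queries is therefore possible exactly when $\kappa\ll\sqrt d$.
- We show that the rejection probability of a random-walk test controls, at every point, the directed energy of the time-averaged classifier (Proposition 1). This step does not involve the data distribution.
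- We prove a dimension-free directed Poincaré inequality for long coordinate steps under non-product measures (Proposition 2).

### 1.1 Related work

**Path testers.** Chakrabarty and Seshadhri (2016) obtained the first $o(d)$ tester by comparing the ends of a random monotone path. Khot et al. (2018) reached $\widetilde O(\sqrt d/\varepsilon^2)$ through a robust directed Talagrand inequality. Extensions to grids and product measures are due to Black et al. (2020, 2023), Harms and Yoshida (2022), and Braverman et al. (2023). Our algorithm belongs to this family. It borrows dyadic path lengths, dyadic step sizes and randomly shifted paths, as well as the observation that short walks seldom change the value of a nearly monotone function. All these guarantees assume independent coordinates. We know of no published $o(d)$ bound for the class studied here, even for Gaussians with $\kappa=2$.

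**Directed and undirected functional inequalities.** Ferreira Pinto Jr. (2024) proved a directed $L^2$ Poincaré inequality on the solid cube using a directed heat equation. Our penalized problem is one implicit step of a weighted, multidimensional version of that equation. We analyze it with Bochner's identity (Bakry et al., 2014), which Ohta and Sturm (2014) developed for nonlinear heat flows. The closest undirected analogue of Proposition 2 is the Gibbs-sampler bound of Ascolani et al. (2024), which is also linear in $\kappa$. Our hypothesis on increments is a one-sided form of the pointwise inequality of Hajłasz (1996).

**Lower bounds.** Fischer et al. (2002) proved an $\Omega(\sqrt d)$ bound for nonadaptive one-sided testers using truncated anti-dictators and spanning forests. Our construction retains their truncation but needs a tailored covariance and a sparse spanner. Chen et al. (2025) showed that the exponent $1/2$ cannot be lowered on the hypercube even with adaptivity and two-sided error. Taking signs of coordinates transfers their bound to the standard Gaussian.

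## 2 Upward walks and their time averages

Write $x\preceq y$ if $x_i\le y_i$ for all $i$. A function $g$ is *monotone* if $x\preceq y$ implies $g(x)\le g(y)$. A Borel function $f:\mathbb R^d\to\{0,1\}$ is *$\varepsilon$-far* under $\mu$ if $\mu(f\ne g)\ge\varepsilon$ for every monotone Borel $g$.

A tester may draw independent samples from $\mu$ and query $f$ at any point. It has *one-sided error* if it accepts every monotone $f$ with probability one and rejects every $\varepsilon$-far $f$ with probability at least $2/3$. It is *nonadaptive* if its queries do not depend on earlier answers. Throughout, $C$ and $c$ denote positive absolute constants, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

> **Assumption 1 (Well-conditioned log-concave features).** The distribution $\mu$ has density $\rho=e^{-V}$, where $V\in C^2(\mathbb R^d)$ and all eigenvalues of $\nabla^2V$ lie in $[\alpha,\beta]$, with $\alpha>0$. Its condition number is $\kappa=\beta/\alpha$.

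The tester is given $\alpha$ and $\beta$, but not $V$. Rescaling space preserves the order, so for the upper bound we take $\beta=1$ and $\alpha=1/\kappa$.

### 2.1 The tester

Let $0<\varepsilon\le1/2$. For a sufficiently large absolute constant $C_0$, set

$$
L=\Big\lceil C_0\log_2\frac{d\kappa}{\varepsilon}\Big\rceil,\qquad
\lambda=\frac{\varepsilon}{40\sqrt d},\qquad
h_k=\frac{2^{-k}}{\sqrt{8L}},\qquad
\Theta=\{1,2^{-1},\dots,2^{-L}\}.
$$

Let $(W_t)_{t\ge0}$ be the compound Poisson process that starts at zero and has jump intensity

$$
\nu=\lambda\sum_{i=1}^d\sum_{k=0}^L\operatorname{Unif}\{he_i:0<h<h_k\}. \tag{1}
$$

Thus every coordinate jumps upward at rate $\lambda$ on each of $L+1$ scales.

**Algorithm 1 (Time-averaged path tester).** Repeat the following $\lceil C_1\kappa\sqrt d\,L^5/\varepsilon^2\rceil$ times, and accept if no round rejects.

1. Independently draw $X\sim\mu$, $Z\sim\operatorname{Unif}[0,\lambda]^d$, $T\sim\operatorname{Unif}[1,2]$, $\theta\sim\operatorname{Unif}(\Theta)$, and the walk $W$.
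2. Query $f$ at $X$, at $Y=X+Z+W_{T-\theta}$, and at $Y'=X+Z+W_T$.
3. Reject if $f(X)>f(Y')$ or $f(Y)>f(Y')$.

> **Theorem 1 (Upper bound).** Under Assumption 1, and for a suitable absolute constant $C_1$, Algorithm 1 is a nonadaptive monotonicity tester with one-sided error. Its query and sample complexities are
> $$O\!\left(\frac{\kappa\sqrt d}{\varepsilon^2}\,\log^5\frac{d\kappa}{\varepsilon}\right).$$

*Proof sketch.* Suppose that a round rarely rejects, and put $F(x)=\mathbb E f(x+Z+W_T)$. Proposition 3 shows that $F$ is close to $f$. Proposition 1 shows that the decreases of $F$ along coordinate steps have a small sum of squares. Proposition 2 then gives a monotone function close to $F$. Appendix C contains the full proof. ∎

### 2.2 The energy of a time average

The first ingredient holds for any jump distribution.

> **Proposition 1 (Rejection controls directed energy).** Let $L\ge1$ be an integer, and let $W$ be a compound Poisson process whose jump intensity $\nu$ has mass at most $2^L$. Let $T\sim\operatorname{Unif}[1,2]$ be independent of $W$. For Borel $f:\mathbb R^d\to\{0,1\}$, define $G(x)=\mathbb Ef(x+W_T)$ and
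> $$r(x)=\max\Big\{2^{-L},\ \max_{\theta\in\Theta}\mathbb P\big(f(x+W_{T-\theta})>f(x+W_T)\big)\Big\}.$$
> Then, for every $x$,
> $$\int\big(G(x)-G(x+z)\big)_+^2\,\nu(dz)\le CL^3\,r(x).$$

*Proof sketch.* Because $T$ is uniform, the expected net increase of $f$ during the last $\theta$ units of time telescopes and is at most $\theta$. Hence $f$ rises across this window with probability at most $\theta+r(x)$.

The effect on $G$ of one extra jump from a set $S$ is a covariance between the change of $f$ and the number of $S$-jumps in the window. Choosing $\theta$ according to $\nu(S)$ bounds this effect by $CL\sqrt{r(x)\nu(S)}$. This is a weak $L^2$ estimate, and integrating it gives the claim. See Appendix A. ∎

**Remark 1 (Role of the random time).** The function $G$ is the same for every window length. We may therefore choose a different $\theta$ for each point $x$ and each set $S$. This freedom replaces the search for a regular subgraph of violated edges in earlier analyses.

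### 2.3 A directed Poincaré inequality for long steps

Proposition 1 controls finite increments and gives no comparable bound on derivatives. We therefore need an inequality whose hypothesis concerns increments.

> **Proposition 2 (From coordinate steps to global monotonicity).** Suppose Assumption 1 holds with $\beta=1$. Let $F:\mathbb R^d\to[0,1]$ be Lipschitz and let $0<h_0\le1$. Suppose that bounded Borel functions $m_1,\dots,m_d\ge0$ satisfy
> $$F(x)-F(x+he_i)\le m_i(x)+m_i(x+he_i)\qquad(x\in\mathbb R^d,\ 0\le h\le h_0). \tag{2}$$
> Then there is a monotone Borel function $g:\mathbb R^d\to[-\infty,\infty]$ with
> $$\|F-g\|^2\le\frac{25\kappa}{h_0^2}\sum_{i=1}^d\|m_i\|^2.$$

*Proof sketch.* We approximate $F$ while penalizing negative partial derivatives. The residual is a multiple of the weighted divergence $\delta w=-\rho^{-1}\nabla\cdot(\rho w)$ of an almost nonnegative field $w$. Bochner's identity reads

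$$
\|\delta w\|^2=\mathbb E_\mu\Big[\sum_{i,j}\partial_jw_i\,\partial_iw_j+w^\top\nabla^2V\,w\Big]. \tag{3}
$$

For our field, every product $\partial_jw_i\,\partial_iw_j$ is nonnegative. Discarding the terms with $i\ne j$ gives $\sum_i\|\delta(w_ie_i)\|^2\le\kappa\|\delta w\|^2$. The residual thus splits into pieces along coordinate lines, and (2) controls each piece. See Appendix B. ∎

### 2.4 The walk nearly preserves the distribution

A step of length $h$ can move $\mu$ by order $h$ in total variation. Averaging over the direction of the step gains a factor $\sqrt d$.

> **Proposition 3 (Net influence of an upward step).** Suppose Assumption 1 holds with $\beta=1$. For Borel $\psi:\mathbb R^d\to[0,1]$, $X\sim\mu$, and $0<h\le1$,
> $$\sum_{i=1}^d\mathbb E\big[\psi(X+he_i)-\psi(X)\big]\le2h\sqrt d.$$

*Proof.* Integrating the flux of a moving density over time gives a stationary current whose divergence is the difference of the endpoint laws (Santambrogio, 2015, §4.2; Lee et al., 2026). For coordinate translations, this gives

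$$
b_i(x)=\int_0^h\frac{\rho(x-se_i)}{\rho(x)}\,ds,\qquad
\delta b=\sum_i\Big(\frac{\rho(x-he_i)}{\rho(x)}-1\Big).
$$

Since $V(x)-2V(x-se_i)+V(x-2se_i)\le s^2$, we have $\int\rho(x-se_i)^2/\rho(x)\,dx\le e^{s^2}$. Hence $\|b_i\|^2\le eh^2$. Since $\nabla V$ is $1$-Lipschitz, $|\nabla b_i|\le hb_i\le b_i$.

Identity (3), justified in Appendix B, now gives $\|\delta b\|^2\le2edh^2$. The sum in the statement equals $\mathbb E_\mu[(\psi-\frac12)\delta b]\le\frac12\|\delta b\|\le2h\sqrt d$. ∎

### 2.5 The cost of the condition number

> **Theorem 2 (Lower bound).** There are absolute constants $c,\varepsilon_0>0$ with the following property. For all sufficiently large $d$ and all $1\le\kappa\le\sqrt d$, some Gaussian $\mu$ satisfies Assumption 1 with $\beta/\alpha=\kappa$, and every nonadaptive one-sided $\varepsilon_0$-tester for $\mu$ makes at least
> $$c\,\kappa\sqrt d\,/\log^{5/2}d$$
> queries. This holds even if the tester knows $\mu$.

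*Proof sketch.* We group the coordinates into blocks of about $\kappa$ pairs. The Gaussian tolerates a unit upward shift that raises one coordinate in each pair of a block. The hard function decreases along one such shift, with the block and the choices hidden at random, and it has a strong upward trend along other shifts.

Comparable points in the typical region differ by $\widetilde O(\kappa^{-1/2})$ in every coordinate. As a result, a fixed pair reveals a violation with probability $\widetilde O(1/(\kappa\sqrt d))$. A spanner reduces the $q^2$ pairs among $q$ queries to $O(q)$ pairs. See Appendix D. ∎

## 3 Concluding remarks

For small constant $\varepsilon$ and $1\le\kappa\le\sqrt d$, the nonadaptive one-sided query complexity of monotonicity under Assumption 1 is $\widetilde\Theta(\kappa\sqrt d)$. An unknown distribution in this class is therefore no harder, up to logarithms, than the worst known Gaussian. The tester never estimates the covariance, and for constant $\kappa$ it sees far fewer than $d$ samples.

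**Open directions.** Our bounds do not match for $\kappa\gg\sqrt d$, where the lower bound remains $\widetilde\Omega(d)$. We have not determined the optimal dependence on $\varepsilon$. Adaptivity and two-sided error cannot lower the exponent of $d$, but we do not know whether they improve the dependence on $\kappa$.

## Appendix A. Proof of the energy bound (Proposition 1)

Fix $x$ and write $r=r(x)\in[2^{-L},1]$. For a Borel set $S$, put

$$
R=\nu(S),\qquad I(S)=\int_S\big(G(x)-G(x+z)\big)\,\nu(dz).
$$

*Step 1: A covariance identity.* Fix $\theta\in\Theta$ and let

$$
\Delta=f(x+W_{T-\theta})-f(x+W_T).
$$

Let $N$ count the jumps that belong to $S$ and occur during $(T-\theta,T]$. Then $N$ is Poisson with mean $n=\theta R$ and is independent of $W_{T-\theta}$.

For a Poisson process $\Pi$ with intensity $\Lambda$, the Mecke formula states that $\mathbb E\sum_{p\in\Pi}H(p,\Pi)=\int\mathbb EH(p,\Pi\cup\{p\})\,\Lambda(dp)$ for measurable $H\ge0$ (Last and Penrose, 2017, Theorem 4.1). Applied conditionally on $T$, it gives

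$$
\mathbb E[Nf(x+W_T)]=\theta\int_SG(x+z)\,\nu(dz).
$$

Consequently,

$$
\theta I(S)=\mathbb E[(N-n)\Delta]. \tag{4}
$$

*Step 2: The value of $f$ seldom changes.* With $a(t)=\mathbb Ef(x+W_t)\in[0,1]$, we have

$$
-\mathbb E\Delta=\int_{2-\theta}^2a(t)\,dt-\int_{1-\theta}^1a(t)\,dt\le\theta.
$$

Therefore

$$
\mathbb P(\Delta=1)\le r,\qquad \mathbb P(\Delta=-1)\le r+\theta. \tag{5}
$$

*Step 3: A Poisson estimate.* Let $s=1/\max(1,\sqrt n)$ and $U=s|N-n|$. Since $e^{\pm s}-1\mp s\le s^2$, the Poisson moment generating function gives $\mathbb Ee^U\le2e$. Also $U\le L+e^{U-L}$. If an event $A$ has probability at most $p$, where $p\ge2^{-L}$, it follows that

$$
\mathbb E\big[|N-n|\mathbf 1_A\big]\le(L+6)\,p\,\max(1,\sqrt n). \tag{6}
$$

*Step 4: Choice of the window.* We claim that

$$
I(S)\le B\sqrt{rR},\qquad B=6(L+6). \tag{7}
$$

If $R\le r$, this follows from $I(S)\le R$.

If $r<R\le1/r$, let $\theta_*=\sqrt{r/R}\in[r,1]$ and choose $\theta\in\Theta\cap(\theta_*/2,\theta_*]$. Then $n\le1$. Use (6) on $\{\Delta=1\}$, and use $n-N\le n$ on $\{\Delta=-1\}$. Equations (4) and (5) give

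$$
I(S)\le\frac{(L+6)r}{\theta}+R(r+\theta)\le(2L+14)\sqrt{rR}.
$$

If $R>1/r$, choose $\theta\in\Theta\cap(r/2,r]$. Then $\mathbb P(\Delta\ne0)\le3r$ and $\max(1,\sqrt n)\le\sqrt{rR}$. Equations (4) and (6) give

$$
I(S)\le\frac{3(L+6)r\sqrt{rR}}{\theta}\le B\sqrt{rR}.
$$

This proves (7).

*Step 5: Integration.* For $u>0$, let $S_u=\{z:G(x)-G(x+z)>u\}$. Applying (7) to this set gives $\nu(S_u)\le B^2r/u^2$. Since also $\nu(S_u)\le2^L$,

$$
\int\big(G(x)-G(x+z)\big)_+^2\,\nu(dz)
=\int_0^12u\,\nu(S_u)\,du
\le2^{-L}+2B^2r\int_{2^{-L}}^1\frac{du}u
\le CL^3r.\qquad∎
$$

## Appendix B. Proof of the directed Poincaré inequality (Proposition 2)

**Conventions and Bochner's identity.** Let $H^1(\mu)$ be the space of functions in $L^2(\mu)$ whose weak gradient is in $L^2(\mu)$. Cutting off and mollifying shows that $C_c^\infty$ is dense in it.

The operator $\delta w=-\nabla\cdot w+\nabla V\cdot w$ is the adjoint of the gradient. For a field $w\in C_c^\infty$,

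$$
\partial_j\delta w=\delta(\partial_jw)+(\nabla^2V\,w)_j.
$$

Multiplying by $w_j$, summing over $j$, and integrating by parts gives (3). Since $\nabla^2V$ is bounded, (3) extends by density to every field with components in $H^1(\mu)$.

Write $M^2=\sum_i\|m_i\|^2$.

*Step 1: An estimate along lines.* We show that every nonnegative scalar function $v\in H^1(\mu)$ satisfies

$$
-\mathbb E_\mu[v\,\partial_iF]\le\mathbb E_\mu\Big[m_i\Big(|\delta(ve_i)|+\frac4{h_0}v\Big)\Big]. \tag{8}
$$

On almost every line parallel to $e_i$, the function $J=\rho v$ is integrable and locally absolutely continuous. Fix such a line. Let $(\chi_k)$ be the piecewise linear hat functions on a grid of spacing $h_0/2$. Their supports $I_k$ have length $h_0$, and almost everywhere $\sum_k\chi_k=1$ and $\sum_k|\chi_k'|=4/h_0$.

On $I_k$, define

$$
A_k(y)=\sup\{F(x)-m_i(x):x\in I_k,\ x\le y\}.
$$

This function is nondecreasing, and (2) gives $|F-A_k|\le m_i$. Since $\chi_kJ$ is nonnegative and vanishes at both ends of $I_k$, we have $\int A_k(\chi_kJ)'\le0$. Hence

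$$
-\int F'\chi_kJ=\int F(\chi_kJ)'
\le\int(F-A_k)(\chi_kJ)'
\le\int m_i\big(\chi_k|J'|+|\chi_k'|J\big).
$$

Summing over $k$ and integrating over lines gives (8), because $|J'|=\rho|\delta(ve_i)|$.

*Step 2: The penalized problem.* Fix a smooth convex function $\phi_0$ that vanishes on $[0,\infty)$, is positive on $(-\infty,0)$, and satisfies $\phi_0''\le1$. For $t\ge1$, put $\sigma=t^{-2}$ and $\phi(s)=\phi_0(s)+\sigma s^2/2$. The functional

$$
u\longmapsto\frac12\|u-F\|^2+t\,\mathbb E_\mu\sum_i\phi(\partial_iu)
$$

is continuous, coercive and strictly convex on $H^1(\mu)$. Let $u=u_t$ be its minimizer. Comparison with the zero function gives

$$
\|u-F\|\le1,\qquad t\sigma\|\nabla u\|^2\le1,\qquad
\mathbb E_\mu\phi_0(\partial_iu)\le\frac1{2t}. \tag{9}
$$

Set $w_i=-\phi'(\partial_iu)\in L^2(\mu)$. The Euler–Lagrange equation is

$$
\mathbb E_\mu[(u-F)\zeta]=t\,\mathbb E_\mu[w\cdot\nabla\zeta]\qquad(\zeta\in H^1(\mu)). \tag{10}
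$$

Thus $t\,\delta w=u-F$, and in particular $\nabla\cdot w\in L^2_{\rm loc}$.

*Step 3: Regularity and splitting of the field.* We use the standard interior estimate obtained by difference quotients (Evans, 2010, §8.3.1). It states that if $\phi$ is smooth with $\phi''$ between two positive constants, $u\in H^1_{\rm loc}$, and $\sum_i\partial_i\phi'(\partial_iu)\in L^2_{\rm loc}$, then $u\in H^2_{\rm loc}$. Hence $w\in H^1_{\rm loc}$, and

$$
\partial_jw_i\,\partial_iw_j
=\phi''(\partial_iu)\,\phi''(\partial_ju)\,(\partial_{ij}u)^2
\ge\frac\sigma2(\partial_jw_i)^2. \tag{11}
$$

To obtain global integrability, apply (3) to $\eta w$, where $\eta\in C_c^\infty$, $0\le\eta\le1$, and $|\nabla\eta|\le1$. Together with (11), this gives

$$
\frac\sigma2\|\eta Dw\|^2\le\big(\|\delta w\|+\|w\|\big)^2+2\|\eta Dw\|\,\|w\|.
$$

Letting $\eta\uparrow1$ shows that $w\in H^1(\mu)$.

We may now apply (3) to $w$ and to each $w_ie_i$. By (11) and Assumption 1,

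$$
\|\delta w\|^2\ge\sum_i\|\partial_iw_i\|^2+\frac{\|w\|^2}{\kappa},\qquad
\sum_i\|\delta(w_ie_i)\|^2\le\sum_i\|\partial_iw_i\|^2+\|w\|^2.
$$

Therefore

$$
\|w\|^2\le\kappa\|\delta w\|^2,\qquad
\sum_i\|\delta(w_ie_i)\|^2\le\kappa\|\delta w\|^2. \tag{12}
$$

*Step 4: The residual is small.* Take $\zeta=u-F$ in (10). Since $w\cdot\nabla u\le0$, we obtain

$$
\|u-F\|^2\le-t\,\mathbb E_\mu[w\cdot\nabla F].
$$

The negative part of $w_i$ is $\sigma(\partial_iu)_+$. Its positive part $v_i$ satisfies $|\delta(v_ie_i)|\le|\delta(w_ie_i)|$ almost everywhere. Applying (8) to each $v_i$, and then using Cauchy–Schwarz, (12) and (9), gives

$$
\begin{aligned}
\|u-F\|^2
&\le tM\sqrt\kappa\Big(1+\frac4{h_0}\Big)\|\delta w\|+t\sigma\|\nabla u\|\,\|\nabla F\|\\
&\le\frac{5\sqrt\kappa M}{h_0}\|u-F\|+t^{-1/2}\|\nabla F\|.
\end{aligned}
$$

Hence $\limsup_{t\to\infty}\|u_t-F\|\le5\sqrt\kappa M/h_0$.

*Step 5: The limit is monotone.* Along a subsequence, $u_t$ converges weakly in $L^2(\mu)$ to a function $g$ with $\|F-g\|\le5\sqrt\kappa M/h_0$.

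For every $a>0$, convexity gives $s_-\le a+a\phi_0(s)/\phi_0(-a)$. By (9), the negative part of $\partial_iu_t$ therefore tends to zero in $L^1(\mu)$. Thus $\partial_ig\ge0$ as a distribution.

It follows that the averages of $g$ over $x+[0,1/n]^d$ are continuous and monotone in $x$. Their upper limit as $n\to\infty$ is a monotone Borel function. By Lebesgue differentiation, it equals $g$ almost everywhere. ∎

## Appendix C. Proof of the upper bound (Theorem 1)

Since $X\preceq Y\preceq Y'$, a monotone function is never rejected. Let $f$ be $\varepsilon$-far, and let $p$ be the rejection probability of one round. With $G$ as in Proposition 1, put $F(x)=\mathbb EG(x+Z)$. This function takes values in $[0,1]$ and is $(1/\lambda)$-Lipschitz in each coordinate.

*Step 1: $F$ is close to $f$.* Let $\psi_t(x)=\mathbb Ef(x+Z+W_t)$. By (1) and Proposition 3,

$$
\frac d{dt}\mathbb E\psi_t(X)
=\int\mathbb E\big[\psi_t(X+z)-\psi_t(X)\big]\,\nu(dz)
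\le\lambda\sqrt d\sum_kh_k\le2\lambda\sqrt d.
$$

Because $\mathbb E\nabla V(X)=0$, the relative entropy of $\mu$ with respect to its translate by $z$ is $\mathbb E[V(X-z)-V(X)]\le|z|^2/2$. Pinsker's inequality then gives $\mathbb E[\psi_0(X)-f(X)]\le\lambda\sqrt d/2$.

Since $T\le2$, we conclude that $\mathbb E[f(Y')-f(X)]\le\frac92\lambda\sqrt d\le\varepsilon/8$. Hence

$$
\mathbb E_\mu|f-F|\le\mathbb E|f(X)-f(Y')|\le2p+\varepsilon/8. \tag{13}
$$

*Step 2: $F$ has small directed energy.* For large $C_0$, the mass $\lambda d(L+1)$ of $\nu$ is at most $2^L$. Jensen's inequality over $Z$ and Proposition 1 give

$$
\mathcal E:=\mathbb E\int\big(F(X)-F(X+z)\big)_+^2\,\nu(dz)
\le CL^3\,\mathbb Er(X+Z)
\le CL^3\big(2^{-L}+(L+1)p\big). \tag{14}
$$

The last inequality bounds the maximum over $\Theta$ by the sum.

*Step 3: Verification of (2).* We pass through a random intermediate point, as in testers on the line (Ergün et al., 2000). Put $D_{i,h}(x)=(F(x)-F(x+he_i))_+$, and define

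$$
a_i(x)=\max_{0\le k\le L}\frac1{h_k}\int_0^{h_k}D_{i,h}(x)\,dh,\qquad
a_i'(y)=\max_{0\le k\le L}\frac1{h_k}\int_0^{h_k}D_{i,h}(y-he_i)\,dh.
$$

Let $y=x+\ell e_i$ with $h_L<\ell\le h_0$, and choose $k$ with $h_k/2<\ell\le h_k$. Averaging $[F(x)-F(z)]+[F(z)-F(y)]$ over $z$ on the segment from $x$ to $y$ gives

$$
F(x)-F(y)\le2a_i(x)+2a_i'(y).
$$

If instead $\ell\le h_L$, the Lipschitz bound gives $F(x)-F(y)\le2^{-L}/\lambda$. Thus (2) holds with

$$
m_i=2a_i+2a_i'+2^{-L}/\lambda.
$$

*Step 4: The size of $m_i$.* By Jensen's inequality and (1), $\sum_i\|a_i\|^2\le\mathcal E/\lambda$.

For $a_i'$ we must compare the density at the two ends of a step. Smoothness gives $V(y+se_i)\le V(y)+s\partial_iV(y)+s^2/2$, and hence $\mathbb E_\mu e^{-s\partial_iV}\le e^{s^2/2}$.

For $0<h\le h_0$, the inequality $\rho(y)>e\,\rho(y-he_i)$ forces $-\partial_iV(y)>1/(2h)$. By Chernoff's bound, this event has probability at most $e^{-1/(8h_0^2)}=e^{-L}$. Since $D_{i,h}\le1$,

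$$
\mathbb ED_{i,h}(X-he_i)^2\le e\,\mathbb ED_{i,h}(X)^2+e^{-L}.
$$

Therefore $\sum_i\|a_i'\|^2\le e\mathcal E/\lambda+d(L+1)e^{-L}$, and

$$
\sum_i\|m_i\|^2\le C\Big(\frac{\mathcal E}{\lambda}+\frac{dL\,2^{-L}}{\lambda^2}\Big). \tag{15}
$$

*Step 5: Conclusion.* Let $g$ be given by Proposition 2. The function $\mathbf 1\{g\ge1/2\}$ is monotone. Wherever it differs from $f$, either $|f-F|\ge1/4$ or $|F-g|\ge1/4$. Using (13)–(15) and $h_0^{-2}=8L$, we obtain

$$
\varepsilon\le4\,\mathbb E_\mu|f-F|+16\|F-g\|^2
\le\frac\varepsilon2+\frac{C\kappa L^5}{\lambda}\,p+\frac{C\kappa dL^4\,2^{-L}}{\lambda^2}.
$$

The constant $C$ does not depend on $C_0$, so the last term is at most $\varepsilon/4$ once $C_0$ is large. Thus

$$
p\ge\frac{c\,\varepsilon^2}{\kappa\sqrt d\,L^5}.
$$

Taking $C_1=2/c$ makes the overall rejection probability at least $1-e^{-2}>2/3$. ∎

## Appendix D. Proof of the lower bound (Theorem 2)

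*Step 1: The Gaussian.* Let $k=\lfloor\kappa\rfloor$ and $n=k\lfloor d/(2k)\rfloor$. For large $d$, we have $d/4\le n\le d/2$ and $k^2\le4n$. We use $2n$ coordinates, written $(x_j^+,x_j^-)_{j\le n}$. The remaining coordinates are independent standard Gaussians, and our functions ignore them. Put

$$
t_j=\frac{x_j^++x_j^-}{\sqrt2},\qquad z_j=\frac{x_j^+-x_j^-}{\sqrt2}.
$$

This change of variables is orthogonal. A displacement is nonnegative exactly when $\Delta t_j\ge|\Delta z_j|$ for all $j$.

Partition $\{1,\dots,n\}$ into blocks of size $k$. Let $E\subset\mathbb R^n$ consist of the vectors that are constant on each block and have total sum zero. Under $\mu$, let $z$ and $t$ be independent, with

$$
z\sim\mathcal N(0,I),\qquad t\sim\mathcal N\big(0,\ P_E+k^{-1}P_{E^\perp}\big).
$$

Assumption 1 holds with $\alpha=1$ and $\beta=\kappa$. Moreover, $\operatorname{Var}t_j\le2/k$. Thus, with $\tau=\sqrt{8\ln d/k}$, the region $\Omega=\{\max_j|t_j|\le\tau\}$ satisfies $\mu(\Omega^c)\le1/d$.

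*Step 2: The functions.* Independently choose a uniform block $B$, uniform signs $(s_j)_{j\in B}$, and $\gamma\sim\operatorname{Unif}[0,1]$. Define the linear forms

$$
\ell=\sqrt{\frac kn}\sum_{j=1}^nt_j,\qquad
\xi=\frac1{\sqrt k}\sum_{j\in B}s_jz_j,\qquad
\Phi=\ell-3\xi.
$$

On $\Omega$, set $f=\mathbf 1\{\Phi\ge\gamma\}$. Outside $\Omega$, set $f=1$ if some $t_j>\tau$, and $f=0$ otherwise.

Call $x\preceq y$ a *violating pair* if $f(x)>f(y)$. Each $t_j$ is a monotone function of $x$, so both points of a violating pair lie in $\Omega$.

*Step 3: Every such function is far from monotone.* Let $v$ have $t_j=1/\sqrt k$ and $z_j=s_j/\sqrt k$ for $j\in B$, with all other entries zero. Then $v\succeq0$ and $\Phi(v)=k/\sqrt n-3\le-1$.

The component of $t(v)$ in $E^\perp$ is a multiple of the all-ones vector and has squared length $k/n$. Hence the squared Mahalanobis norm of $v$ is at most $2+k^2/n\le6$. By Cauchy–Schwarz, every Borel set $A$ satisfies

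$$
\mathbb P(X+v\in A)\le e^3\sqrt{\mu(A)}.
$$

Let $g$ be monotone and put $A=\{f\ne g\}\cup\Omega^c$. If $\gamma\le\Phi(x)<\gamma+1$, then $x\in A$ or $x+v\in A$, since otherwise $g(x)=1$ and $g(x+v)=0$.

As $\Phi(X)\sim\mathcal N(0,10)$, the event $\gamma\le\Phi(X)<\gamma+1$ has probability at least $c$. Therefore $\mu(A)+e^3\sqrt{\mu(A)}\ge c$. For large $d$, this gives $\mu(f\ne g)\ge\varepsilon_0$ with an absolute $\varepsilon_0>0$.

*Step 4: Reduction to a sparse graph.* A labeling of a finite set with no violating pair extends to the indicator of a finite union of upper orthants with rational corners. There are countably many such functions, and a one-sided tester almost surely accepts all of them. It therefore suffices to bound the probability that a fixed set of $q$ queries contains a violating pair. We may assume $2\le q\le d$.

Keep the queries in $\Omega$, project them onto the $2n$ relevant coordinates, and merge duplicates. Join each comparable pair $x\preceq y$ of distinct points by an edge $e$ of weight $\omega(e)=\ell(y)-\ell(x)>0$.

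By the spanner theorem of Althöfer et al. (1993), this graph has a subgraph $\mathcal S$ with at most $2q$ edges in which distances grow by a factor of at most $K=2\lceil\log_2q\rceil+1$. The subgraph does not depend on $(B,s,\gamma)$.

For an edge $e=\{x,y\}$, let $\zeta(e)=3|\xi(y)-\xi(x)|$. Since $|\Delta z_j|\le\Delta t_j\le2\tau$, averaging over $(B,s)$ gives

$$
\mathbb E\zeta(e)^2=\frac9n\sum_j(\Delta z_j)^2
\le\frac{18\tau}n\sum_j\Delta t_j
=\frac{18\tau}{\sqrt{kn}}\,\omega(e). \tag{16}
$$

Call $e\in\mathcal S$ *steep* if $\zeta(e)>\omega(e)/(2K)$. Define a measure $m$ on $\mathbb R$ by placing, for each steep edge $e$, mass $\zeta(e)$ at the value of $\Phi$ at its lower endpoint. This measure does not depend on $\gamma$. A steep edge satisfies $\zeta\le2K\zeta^2/\omega$, so (16) yields

$$
\mathbb E\,m(\mathbb R)\le\frac{72Kq\tau}{\sqrt{kn}}. \tag{17}
$$

*Step 5: A violation forces mass near the threshold.* Suppose that $x\preceq y$ is a violating pair, and let $\omega_0=\ell(y)-\ell(x)$. Then $\Phi(x)\ge\gamma>\Phi(y)$, so $3(\xi(y)-\xi(x))>\omega_0$.

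Take a simple path from $x$ to $y$ in $\mathcal S$ of weight at most $K\omega_0$. The sum of $\zeta$ along it exceeds $\omega_0$, and the edges that are not steep contribute at most $\omega_0/2$. Hence the steep edges contribute an amount $a>\omega_0/2$.

The total variation of $\Phi$ along the path is at most

$$
K\omega_0+\omega_0/2+a\le4Ka.
$$

Since $\gamma$ lies between $\Phi(y)$ and $\Phi(x)$, all values of $\Phi$ on the path lie within $4Ka$ of $\gamma$. Thus $m([\gamma-4Ka,\gamma+4Ka])\ge a$, and the centered maximal function of $m$ at $\gamma$ is at least $1/(8K)$.

By the Hardy–Littlewood weak-type inequality, the set of such $\gamma$ has Lebesgue measure at most $CK\,m(\mathbb R)$. Together with (17), this gives

$$
\mathbb P(\text{the queries contain a violating pair})
\le\frac{CK^2q\tau}{\sqrt{kn}}
\le\frac{Cq\log^{5/2}d}{\kappa\sqrt d}.
$$

By Step 3, the tester must reject with probability at least $2/3$. Hence $q\ge c\,\kappa\sqrt d/\log^{5/2}d$. ∎
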